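\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\P{\mathbb P}
\def\d{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathscr A}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{Sharp Shortfall Bounds for an Ergodic Two-Sided\\ Singular Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusing stock is bought at price $c_2$ and sold at price $c_1<c_2$. Kunwai, Xi, Yin and Zhu gave conditions under which a reflection policy maximizes the expected long-term average reward among controls whose expected purchases grow polynomially. We determine how far this optimality extends beyond expectations, for models with noise $\sigma X\d W$, a nonincreasing and eventually negative growth rate, and a sublinear running reward. Suppose the growth rate is bounded, as for geometric Brownian motion. With expected purchases $O(T^n)$, $n>1$, any prescribed average reward above the optimal value can be exceeded at time $T$, except with probability $T^{-(n-1)\kappa+o(1)}$. The constant $\kappa>0$ is explicit, and no control achieves a larger exponent. For one control serving all horizons, the best exponent is $\min\{1,(n-1)\kappa\}$. For the whole class of models, we give necessary and sufficient conditions for the optimal value to bound the average reward almost surely and in probability. The transition occurs at the growth rate $-\sigma^2\log\log x/(2\log(c_2/c_1))$.

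\medskip\noindent{\bf Key Words.} Ergodic singular control, optimality in probability, shortfall probability, doubling policy.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 60J60, 91A60.
\end{abstract}

\section{Introduction}

In reversible investment, and in the harvesting and renewing of a natural resource, a manager pays to increase a stock and is paid for decreasing it. \citet{KXYZ} studied the long-term average version of this problem for a one-dimensional diffusion. A control is admissible in their sense if its expected purchases up to time $T$ are $O(T^n)$ for some $n$. Under their assumptions, the largest expected average reward $\lambda_0$ is earned by reflecting the stock at the ends of a compact interval. Their two examples are geometric Brownian motion with negative drift and the Verhulst--Pearl diffusion.

A manager observes only one sample path, and the reflection policy earns $\lambda_0$ along almost every path. It is therefore natural to ask whether the theorem can be strengthened to optimality almost surely or in probability; see \citet{DDT} for such criteria. \citet{JZ} solved a pathwise two-sided problem in which both controls are costly. For harvesting without renewal, \citet{LZ} proved almost sure optimality under a moment condition. Their proof dominates the controlled stock by the uncontrolled one, which is impossible when the manager can buy. Further results for the expected criterion are in \citet{Alv} and \citet{CMO} for two costly controls, and in \citet{Saa} for one-sided control under very weak assumptions.

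We show that the strengthening holds for the Verhulst--Pearl diffusion and fails for geometric Brownian motion. In the latter model, some admissible control has an average reward that tends to infinity in probability. It is a doubling policy, whose gains are paid for by rare large losses. Our main result, Theorem \ref{thm-rate}, determines how rare these losses can be. For each level above $\lambda_0$, the least probability of not exceeding it at time $T$ is $T^{-(n-1)\kappa+o(1)}$. Here $\kappa$ is an explicit function of the price ratio and the drift-to-variance ratio. Thus the exponent $n$, which has no effect on $\lambda_0$, fixes the confidence with which $\lambda_0$ can be beaten. If the horizon is not known in advance, a second obstruction caps the exponent at~$1$. Theorem \ref{thm-path} locates the boundary between the two examples. We know of no earlier sharp shortfall rate, or criterion of this kind, for the two-sided problem.

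The mechanism comes from gambling theory. In a casino that returns on average a fraction $\rho$ of each stake, at odds chosen by the gambler, the least probability of missing a goal is the $\rho$th power of the relative distance to it. See the casino that takes a cut in \citet{DS}, and also \citet{GCS}. Power potentials and doubling in small steps also appear in the leverage game of \citet{Kus}. In our problem the gambler must produce the odds by holding a depreciating stock, and the position cannot be changed for free. This leads to a different exponent. We find it from a homogeneous free boundary problem, of the type familiar from \citet{DN}. To obtain a lower bound at every level above $\lambda_0$, we split the stock into two layers. The lower layer is controlled by a supersolution of the ergodic HJB equation, and the upper layer by the solution of the free boundary problem. The cap at $1$ adapts a no-arbitrage argument of \citet{Gua}.

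Section \ref{sect-form} states the problem and the main results, and Section \ref{sect-prelim} constructs the two test functions. The lower and upper bounds are proved in Sections \ref{sect-lower} and \ref{sect-upper}. Section \ref{sect-gbm} treats geometric Brownian motion. It includes the driftless case study of \citet{KXYZ}, whose expected value turns out to be finite, contrary to their Proposition 6.6. Section \ref{sect-path} proves the pathwise criteria.

\section{Formulation and Main Results}\label{sect-form}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $x_0\ge0$, $\sigma>0$ and $0<c_1<c_2$. The stock evolves according to
\begin{equation}\label{e:sde}
\d X(t)=X(t)g(X(t))\d t+\sigma X(t)\d W(t)+\d\xi(t)-\d\eta(t),\qquad X(0-)=x_0 .
\end{equation}
A \emph{control} is a pair $\varphi=(\xi,\eta)$ of adapted, nondecreasing, c\`adl\`ag processes for which \eqref{e:sde} has a nonnegative solution on $[0,\infty)$. We require that $\xi(0-)=\eta(0-)=0$ and that $\d\xi$ and $\d\eta$ be mutually singular. The reward up to time $T$ is
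\[
J(T):=\int_0^Th(X(t))\d t+c_1\eta(T)-c_2\xi(T).
\]
For real $n\ge1$, let $\A^n$ be the set of controls with $\sup_{T\ge0}\E[\xi(T)]/(1+T^n)<\infty$. The admissible class of \citet{KXYZ} is $\A=\bigcup_n\A^n$, and their value is
\[
\lambda_0:=\sup_{\varphi\in\A}\liminf_{T\to\infty}\frac1T\E[J(T)].
\]

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The growth rate $g:[0,\infty)\to\mathbb R$ is locally Lipschitz and nonincreasing, with $g(\infty)\in[-\infty,0)$.
\item[(ii)] The function $h:[0,\infty)\to[0,\infty)$ is continuous, and $h(x)/x\to0$ as $x\to\infty$.
\end{itemize}
\end{assumption}

Both examples mentioned in the introduction satisfy this assumption. It implies $0\le\lambda_0<\infty$; see Lemma \ref{lem-u}. Put
\[
\rho:=\frac{c_1}{c_2},\qquad \Gamma(x):=1-\frac{2g(x)}{\sigma^2}.
\]
Then $\Gamma$ is nondecreasing and $\Gamma(\infty)>1$. For $\gamma\ge1$, define
\begin{equation}\label{e:theta}
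\Theta_\gamma(z):=\frac{\gamma z^{\gamma-1}(\rho-z)}{1-z^\gamma},\qquad
\theta(\gamma):=\sup_{0<z<\rho}\Theta_\gamma(z),\qquad
\kappa(\gamma):=\frac{\theta(\gamma)}{1-\theta(\gamma)} .
\end{equation}
We consider targets $\ell T^\beta$, the case of main interest being $\beta=1$. Given $\ell,\beta,K$ and $n$, the least shortfall probability at the horizon $T$ is
\[
\Pi(T):=\inf\big\{\P\{J(T)\le \ell T^\beta\}:\ \varphi\text{ is a control with }\E[\xi(T)]\le KT^n\big\}.
\]

\begin{theorem}\label{thm-rate}
Let Assumption \ref{ass} hold with $g(\infty)>-\infty$, and put $\kappa=\kappa(\Gamma(\infty))$. Fix $1\le\beta<n$, $\ell>\lambda_0$ and $K>0$.
\begin{itemize}
\item[(i)] As $T\to\infty$, we have $\Pi(T)=T^{-(n-\beta)\kappa+o(1)}$. If in addition
\begin{equation}\label{e:reg}
h(x)/x+g(x)-g(\infty)=O(1/\log x)\quad\text{as }x\to\infty,
\end{equation}
then $T^{(n-\beta)\kappa}\,\Pi(T)$ lies between two positive constants for all large $T$.
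\item[(ii)] For controls that do not depend on the horizon,
\[
\max_{\varphi\in\A^n}\ \liminf_{T\to\infty}\frac{-\log\P\{J(T)\le\ell T^\beta\}}{\log T}=\min\{1,(n-\beta)\kappa\}.
\]
\end{itemize}
\end{theorem}

The second theorem allows $g(\infty)=-\infty$. It is stated in terms of the nonincreasing function
\[
\psi(x):=(c_1/c_2)^{\Gamma(x)}.
\]

\begin{theorem}\label{thm-path}
Let Assumption \ref{ass} hold and fix $n>1$.
\begin{itemize}
\item[(i)] We have $\limsup_{T\to\infty}J(T)/T\le\lambda_0$ a.s.\ for every $\varphi\in\A^n$ if and only if $\int_1^\infty\psi(x)x^{-1}\d x<\infty$.
\item[(ii)] We have $\P\{J(T)>\ell T\}\to0$ for every $\varphi\in\A^n$ and $\ell>\lambda_0$ if and only if $\psi(x)\log x\to0$.
\item[(iii)] If $\psi(x)\log x\to\infty$, then $J(T)/T\to\infty$ in probability for some $\varphi\in\A^n$. Otherwise $\limsup_{T\to\infty}\P\{J(T)\le\ell T\}>0$ for every $\varphi\in\A^n$ and $\ell>\lambda_0$.
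\end{itemize}
\end{theorem}

Theorem \ref{thm-rate} is deduced from Corollary \ref{cor-lower} and Propositions \ref{prop-time} and \ref{prop-upper}. Theorem \ref{thm-path} is proved in Section \ref{sect-path}.

\begin{rem}
A linear budget does not suffice. By Corollary \ref{cor-lower}, under Assumption \ref{ass} every $\varphi\in\A^1$ satisfies $\liminf_{T\to\infty}\P\{J(T)\le\ell T\}>0$ for all $\ell>\lambda_0$.
\end{rem}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the fixed parameters, but not on $T$ or on the stage index $k$.

\section{Preliminary Results}\label{sect-prelim}

Write $\mu(x)=xg(x)$, $\LL f=\frac12\sigma^2x^2f''+\mu f'$ and $\pi_i=h+c_i\mu$. The scale and speed densities are
\[
s(x)=\exp\Big\{-\int_1^x\frac{2g(v)}{\sigma^2v}\d v\Big\},\qquad m(x)=\frac1{\sigma^2x^2s(x)},
\]
so that $(1/s)'=2\mu m$. Let $M[a,b]=\int_a^bm$. For $0<a<b<\infty$, the policy that reflects $X$ at $a$ and $b$ belongs to $\A^1$, and its expected average reward converges to
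\begin{equation}\label{e:lab}
\lambda(a,b)=\frac1{2M[a,b]}\Big(\frac{c_1}{s(b)}-\frac{c_2}{s(a)}+2\int_a^bhm\Big);
\end{equation}
see Lemma 3.4 and the proof of Corollary 3.5 in \citet{KXYZ}. The stochastic integral in that proof has a bounded integrand, so $J(T)/T\to\lambda(a,b)$ a.s.\ as well.

Our first test function is a supersolution whose slope at infinity is the buying price $c_2$. The usual solution of the HJB equation has slope $c_1$ there.

\begin{lemma}\label{lem-u}
Let Assumption \ref{ass} hold. Then $\lambda_0=\sup_{a<b}\lambda(a,b)\in[0,\infty)$. For each $\lambda>\lambda_0$ there are $\delta,b_0>0$ and $u\in C^2([0,\infty))$ with $u(0)=0$ such that
\[
c_1\le u'\le c_2,\qquad u'=c_2\ \text{ on }[b_0,\infty),\qquad q(x):=\lambda-h(x)-\LL u(x)\ge\delta x\ \text{ for }x\ge0 .
\]
Moreover, for every control,
\begin{equation}\label{e:ito}
J(t)+u(X(t))=u(x_0)+\lambda t-R(t),\qquad R(t):=\int_0^t\big[q(X)\d v-\sigma Xu'(X)\d W\big]+A(t),
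\end{equation}
where $A$ is the nondecreasing process
\begin{equation}\label{e:A}
A(t):=\int_0^t(c_2-u'(X))\d\xi^c+\int_0^t(u'(X)-c_1)\d\eta^c+\sum_{[0,t]}\big[c_2\Delta\xi-c_1\Delta\eta-\Delta u(X)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_*=\sup_{a<b}\lambda(a,b)\le\lambda_0$. By \eqref{e:lab} and $(1/s)'=2\mu m$,
\begin{equation}\label{e:two}
2\int_a^b(\pi_1-\lambda(a,b))m=\frac{c_2-c_1}{s(a)},\qquad
2\int_a^b(\pi_2-\lambda(a,b))m=\frac{c_2-c_1}{s(b)} .
\end{equation}
The first identity gives $\lambda_*\le\sup\pi_1<\infty$. Since $s(a)M[a,2a]\to\infty$ as $a\downarrow0$, it also gives $\lambda(a,2a)\to h(0)$. Hence $\lambda_*\ge h(0)\ge0$.

Let $\lambda_*<\lambda'<\lambda$. Then $\pi_2<\lambda'$ outside some interval $[a_1,b_1]\subset(0,\infty)$. Define
\[
H(x):=\sup_{0<a\le x}\int_a^x(\pi_2-\lambda')m,\qquad w:=c_2-2sH .
\]
The second identity in \eqref{e:two} shows that $c_1\le w\le c_2$. The function $H$ vanishes on $(0,a_1]$, is locally Lipschitz, and satisfies $H'\ge(\pi_2-\lambda')m$ a.e. Therefore
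\begin{equation}\label{e:w}
\tfrac12\sigma^2x^2w'+\mu w+h=\frac{(w/s)'}{2m}+h=\pi_2-\frac{H'}m\le\lambda'\quad\text{a.e.}
\end{equation}
For $a\le b_1$ and $x\ge b_1+1$, \eqref{e:two} gives
\[
2\int_a^x(\pi_2-\lambda')m\le\frac{c_2-c_1}{s(x)}-2(\lambda'-\lambda_*)M[b_1,b_1+1].
\]
This is negative for large $x$, because $s(x)\to\infty$. For $b_1\le a\le x$ the integral is nonpositive. Thus $w-c_2$ has compact support in $(0,\infty)$.

Inequality \eqref{e:w} bounds $w'$ from above by a continuous function. A sufficiently fine mollification of $w$ therefore satisfies \eqref{e:w} everywhere, with $(\lambda+\lambda')/2$ in place of $\lambda'$. Take this mollification as $u'$. Then $q\ge(\lambda-\lambda')/2$, and $q=\lambda-\pi_2$ for large $x$. Since $\limsup_{x\to\infty}\pi_2(x)/x<0$, we get $q(x)\ge\delta x$ for some $\delta>0$.

Identity \eqref{e:ito} is It\^o's formula, and $A$ is nondecreasing because $c_1\le u'\le c_2$. Localization and monotone convergence give $\E[J(T)]\le u(x_0)+\lambda T$ for $\varphi\in\A$. Hence $\lambda_0\le\lambda$ for all $\lambda>\lambda_*$, and $\lambda_0=\lambda_*$.
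\end{proof}

We next record some properties of the exponent. Since $1-z^\gamma\ge\gamma z^{\gamma-1}(1-z)$, we have $\Theta_\gamma(z)\le(\rho-z)/(1-z)\le\rho$ on $(0,\rho)$. Also $\gamma z^{\gamma-1}(\rho-z)\le\rho^\gamma-z^\gamma$. It follows that
\begin{equation}\label{e:kappa}
0<\theta(\gamma)\le\rho^\gamma,\qquad 0<\kappa(\gamma)\le\frac{\rho^\gamma}{1-\rho}.
\end{equation}
For $\gamma>1$ the supremum in \eqref{e:theta} is attained at some $z_*\in(0,\rho)$. On compact subsets of $(1,\infty)$, the derivative $\partial_\gamma\Theta_\gamma(z)$ is bounded uniformly in $z\in(0,\rho)$. Hence $\theta$ and $\kappa$ are locally Lipschitz on $(1,\infty)$.

In the second test function, $x$ is the stock and $y$ is the amount still to be earned. The goal can be met by selling when $y=c_1x$.

\begin{lemma}\label{lem-F}
Let $\gamma>1$ and $\theta=\theta(\gamma)$. There is $F\in C^2((0,\infty)^2)$ with the following properties on $\mathcal O:=\{(x,y):x>0,\ y\ge c_1x\}$.
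\begin{itemize}
\item[(i)] $0\le F\le y^\theta$. Moreover $F=0$ if $y=c_1x$, and $F\ge(y-c_2x)^\theta$ if $y>c_2x$.
\item[(ii)] $F_x+c_2F_y\ge0$ and $F_x+c_1F_y\le0$. In particular $F_x\le0\le F_y$.
\item[(iii)] $x^2F_{xx}-(\gamma-1)xF_x\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi(z)=(1-z^\gamma)(1-z/\rho)^{-\theta}$ for $0\le z<\rho$. Then
\[
(\log\phi)'(z)=\frac{\theta-\Theta_\gamma(z)}{\rho-z}\ge0 .
\]
Since $z_*$ is an interior maximizer of $\Theta_\gamma$, we have $\phi'(z_*)=\phi''(z_*)=0$. Put $\phi_*=\phi(z_*)\ge1$ and $z=c_1x/y$, and define
\[
F(x,y):=\begin{cases}(y-c_2x)^\theta,& z\le z_*,\\ \phi_*^{-1}y^\theta(1-z^\gamma),& z\ge z_*.\end{cases}
\]
For $z<\rho$, the second expression divided by the first equals $\phi(z)/\phi_*$. Hence $F$ is $C^2$ and satisfies (i).

Property (ii) is clear for $z\le z_*$. For $z_*\le z\le1$,
\begin{align*}
\phi_*(F_x+c_2F_y)&=c_2y^{\theta-1}\big[\theta(1-z^\gamma)-\gamma z^{\gamma-1}(\rho-z)\big],\\
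\phi_*(F_x+c_1F_y)&=c_1y^{\theta-1}\big[\theta(1-z^\gamma)-\gamma z^{\gamma-1}(1-z)\big].
\end{align*}
The first bracket is nonnegative by the definition of $\theta$. The function $\gamma z^{\gamma-1}(1-z)/(1-z^\gamma)$ is increasing, since its reciprocal is $\int_0^1(1+v(z^{-1}-1))^{\gamma-1}\d v$. At $z_*$ it is at least $\Theta_\gamma(z_*)=\theta$. So the second bracket is nonpositive.

Finally, (iii) holds with equality for $z\ge z_*$. For $z\le z_*$ its left side equals
\[
\theta c_2x(y-c_2x)^{\theta-2}\big[(\gamma-1)(y-c_2x)-(1-\theta)c_2x\big].
\]
The bracket decreases in $x$, and it vanishes at $z=z_*$ because $F$ is $C^2$. Thus it is nonnegative for $z\le z_*$.
\end{proof}

\section{The Lower Bounds}\label{sect-lower}

Assumption \ref{ass} is in force throughout this section. For $L>0$, let
\[
\gamma_L:=\inf_{x\ge L}\Big(\Gamma(x)-\frac{2h(x)}{c_1\sigma^2x}\Big).
\]
Then $\gamma_L=\Gamma(L)-o(1)$ as $L\to\infty$. In particular $\gamma_L>1$ for large $L$.

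\begin{prop}\label{prop-key}
For each $\lambda>\lambda_0$ there are $L_0,C_0,\nu>0$ with the following property. If $L\ge L_0$, $G\ge C_0L$ and $T>0$, then every control with $\E[\xi(T)]<\infty$ satisfies
\begin{equation}\label{e:key}
\P\{J(t)\le\lambda t+3G\text{ for all }t\le T\}\ge\Big(\frac{G}{2G+\lambda T+c_2\E[\xi(T)]}\Big)^{\kappa(\gamma_L)}-e^{-\nu G/L}.
\end{equation}
\end{prop}

\begin{proof}
Use the notation of Lemma \ref{lem-u}. Put $\nu=2\delta/(\sigma c_2)^2$ and $C_0=2c_2+1/\nu$. Choose $L_0\ge b_0\vee x_0$ with $\gamma_{L_0}>1$. Let $F$ and $\theta$ be given by Lemma \ref{lem-F} with $\gamma=\gamma_L$.

\emph{Step 1: the lower layer.} Define
\[
R_0(t):=\int_0^t\1_{\{X\le L\}}\big[q(X)\d v-\sigma Xu'(X)\d W\big],\qquad Z:=\sup_{t\ge0}(-R_0(t)).
\]
For $x\le L$ we have $\frac{\nu}{2L}(\sigma xu'(x))^2\le\delta x\le q(x)$. Hence $\exp(-\nu R_0/L)$ is a nonnegative supermartingale, and the maximal inequality gives
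\begin{equation}\label{e:Z}
\P\{Z>v\}\le e^{-\nu v/L}\quad(v\ge0),\qquad \E[Z]\le L/\nu .
\end{equation}

\emph{Step 2: the upper layer.} Define
\[
\tilde X:=X\vee L,\qquad Y:=G+R-R_0+c_2\tilde X .
\]
By the Tanaka--Meyer formula \citep[Section IV.7]{Pro},
\begin{equation}\label{e:Xt}
\d\tilde X=\1_{\{X>L\}}\big[\mu(X)\d t+\sigma X\d W\big]+\d\tilde\xi-\d\tilde\eta .
\end{equation}
Here $\tilde\eta=\int\1_{\{X>L\}}\d\eta^c+\sum(\Delta\tilde X)^-$. The nondecreasing process $\tilde\xi$ is the sum of $\int\1_{\{X>L\}}\d\xi^c$, $\sum(\Delta\tilde X)^+$ and half the local time of $X$ at $L$.

Recall that $u'=c_2$ on $[L,\infty)$. At a downward jump of $X$,
\[
\Delta A(t)=\int_{X(t)}^{X(t-)}(u'(v)-c_1)\d v\ge(c_2-c_1)(\Delta\tilde X(t))^- .
\]
Together with \eqref{e:A}, this shows that $\tilde A:=A-(c_2-c_1)\tilde\eta$ is nondecreasing. Since $q=\lambda-h-c_2\mu$ on $[L,\infty)$, the definition of $Y$ gives
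\begin{equation}\label{e:Y}
\d Y=\1_{\{X>L\}}(\lambda-h(X))\d t+c_2\d\tilde\xi-c_1\d\tilde\eta+\d\tilde A .
\end{equation}
In particular $Y$ has finite variation. Also $u(x_0)\le c_2L$, and $c_2(x\vee L)-u(x)\le c_2L$ for all $x\ge 0$. So \eqref{e:ito} yields
\begin{equation}\label{e:YJ}
Y(t)\le G+2c_2L+Z+\lambda t-J(t).
\end{equation}

\emph{Step 3: a submartingale.} Let $\tau=\inf\{t\ge0:Y(t)\le c_1\tilde X(t)\}$. The singular terms in \eqref{e:Xt} and \eqref{e:Y} move $(\tilde X,Y)$ by nonnegative combinations of
\[
(1,c_2),\qquad(-1,-c_1),\qquad(0,1).
\]
The function $y-c_1x$ does not decrease in these directions. Hence $(\tilde X,Y)$ and its left limits stay in $\mathcal O$ up to and including time $\tau$, and $F(\tilde X(\tau),Y(\tau))=0$ on $\{\tau<\infty\}$. By Lemma \ref{lem-F}(ii) and the convexity of $\mathcal O$, the singular terms, including the jumps, do not decrease $F(\tilde X,Y)$.

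The drift of $F(\tilde X,Y)$ vanishes on $\{X\le L\}$. On $\{X>L\}$ it equals
\begin{align*}
\tfrac12\sigma^2X^2F_{xx}+\mu(X)F_x+(\lambda-h(X))F_y
&\ge\tfrac12\sigma^2X^2F_{xx}+\Big(g(X)+\frac{h(X)}{c_1X}\Big)XF_x\\
&\ge\tfrac12\sigma^2\big[X^2F_{xx}-(\gamma_L-1)XF_x\big]\ge0 .
\end{align*}
The first inequality uses $\lambda F_y\ge0$ and $-F_y\ge F_x/c_1$. The second uses $F_x\le0$ and the definition of $\gamma_L$. Thus $F(\tilde X,Y)$, stopped at $\tau$, is a local submartingale. By Lemma \ref{lem-F}(i), its value at time $0-$ is at least $G^\theta$.

\emph{Step 4: conclusion.} By \eqref{e:YJ}, on $[0,T]$ we have
\[
Y\le\bar Y:=G+2c_2L+Z+\lambda T+c_2\xi(T).
\]
By \eqref{e:Z} and the choice of $C_0$, $\E[\bar Y]\le2G+\lambda T+c_2\E[\xi(T)]$. The stopped process is dominated by $\bar Y^\theta$, so dominated convergence and H\"older's inequality give
\[
G^\theta\le\E\big[\bar Y^\theta\1_{\{\tau>T\}}\big]\le(\E[\bar Y])^\theta\,\P\{\tau>T\}^{1-\theta}.
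\]
On $\{\tau>T,\ Z\le G\}$ we have $Y>0$ on $[0,T]$. There \eqref{e:YJ} gives $J(t)\le\lambda t+3G$ for all $t\le T$. Combining these facts with \eqref{e:Z} proves \eqref{e:key}.
\end{proof}

\begin{corollary}\label{cor-lower}
Let $1\le\beta\le n$, $\ell>\lambda_0$ and $K>0$. For all large $T$,
\begin{equation}\label{e:lower}
\Pi(T)\ge c\,T^{-(n-\beta)\kappa(\gamma_{\sqrt T})} .
\end{equation}
\end{corollary}

\begin{proof}
Take $\lambda\in(\lambda_0,\ell)$, $L=\sqrt T$ and $G=(\ell-\lambda)T^\beta/3$ in \eqref{e:key}. Then $\lambda T+3G\le\ell T^\beta$, and the fraction in \eqref{e:key} is at least $cT^{\beta-n}$. Since $\kappa(\cdot)$ is bounded by \eqref{e:kappa}, the term $e^{-\nu G/L}\le e^{-c\sqrt T}$ is negligible.
\end{proof}

The second lower bound does not depend on a budget. It rests on the fact that a short quiet stretch of the noise leaves no room to recover the spread $c_2-c_1$.

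\begin{prop}\label{prop-time}
For every control and every $\ell>\lambda_0$, the set $\{t:J(t)\le\ell t\}$ has infinite Lebesgue measure a.s. In particular,
\[
\int_0^\infty\P\{J(T)\le\ell T\}\,\d T=\infty .
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem-u} with $\lambda\in(\lambda_0,\ell)$. Since $c_2x-u(x)$ is bounded, \eqref{e:ito} gives
\[
D(t):=\ell t-J(t)-c_2X(t)\ge(\ell-\lambda)t-\int_0^t\sigma Xu'(X)\d W-C .
\]
A continuous local martingale a.s.\ does not tend to $+\infty$. Hence $\limsup_{t\to\infty}D(t)=\infty$. Put $\tau_0=0$ and $\tau_j=\inf\{t\ge\tau_{j-1}+1:D(t)\ge1\}$. These stopping times are finite, and $D(\tau_j)\ge1$ for $j\ge1$.

Choose $h_0$ with $h(x)\le h_0(1+x)$, and choose $\chi\in(1,c_2/c_1)$. Take $\e\in(0,1)$ so small that
\[
h_0\e\le1,\qquad (c_1+h_0\e)\chi\le c_2,\qquad g(0)^+\e\le\tfrac12\log\chi .
\]
Let $B_j$ be the event that the oscillation of $\sigma W$ on $[\tau_j,\tau_j+\e]$ is at most $\frac12\log\chi$. By the strong Markov property of $W$, these events are independent and have the same positive probability. So infinitely many occur. It suffices to show that, for $j\ge1$, we have $J(t)\le\ell t$ on $[\tau_j,\tau_j+\e]$ when $B_j$ occurs.

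On this interval, let $\hat\xi$ and $\hat\eta$ be the increments of $\xi$ and $\eta$ since $\tau_j$, and put
\[
S(t)=\exp\Big\{\int_{\tau_j}^t\big(g(X)-\tfrac12\sigma^2\big)\d v+\sigma(W(t)-W(\tau_j))\Big\},\qquad \underline S(t)=\min_{[\tau_j,t]}S .
\]
On $B_j$ we have $\underline S\le S\le\chi\underline S$. It\^o's formula gives $\d(X/S)=(\d\xi-\d\eta)/S$. Since $\underline S$ is nonincreasing and $X\ge0$, it follows that $\d(\underline SX/S)\le\d\xi-\chi^{-1}\d\eta$. Therefore
\[
X(t)+\hat\eta(t)\le\chi\big(X(\tau_j)+\hat\xi(t)\big).
\]
The right side is nondecreasing in $t$, so
\[
J(t)-J(\tau_j)\le h_0\e+(h_0\e+c_1)\chi\big(X(\tau_j)+\hat\xi(t)\big)-c_2\hat\xi(t)\le1+c_2X(\tau_j).
\]
As $D(\tau_j)\ge1$, we conclude that $J(t)\le\ell\tau_j\le\ell t$.
\end{proof}

\section{The Upper Bounds}\label{sect-upper}

Our controls sell the initial stock at time $0$ and then play a sequence of games. Between games the stock is $0$. We keep track of the cash balance $I:=c_1\eta-c_2\xi$, which satisfies $I\le J$.

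A \emph{game} begins at a stopping time. Its parameters, known at that time, are a prize $d>0$, numbers $\alpha>0$ and $\e\in(0,\frac12]$, a number of rounds $N\ge1$, and a time limit $\bar t>0$. Put
\[
d_i=(1+\alpha\e)^id,\qquad a_i=\frac{\alpha d_i}{c_2},\qquad b_i=\frac{(1+\alpha)d_i}{c_1},\qquad z=\frac{a_i}{b_i}=\frac{\rho\alpha}{1+\alpha}.
\]
In round $i=0,\dots,N-1$, the manager raises the stock to $a_i$ and waits until it reaches $b_i$ or $(1-\e)a_i$. In the first case she sells everything, and the game is \emph{won}. In the second she goes on to the next round. If the rounds or the time run out before a win, she sells everything, and the game is \emph{lost}.

\begin{lemma}\label{lem-game}
The total spent in rounds $0,\dots,i$ is $(1+\alpha)d_i-d$, and a won game increases $I$ by exactly $d$. Suppose that $1\le\Gamma\le\gamma$ on $[a_0/2,b_{N-1}]$ and that $\bar t\ge8N\e/\sigma^2$. Put
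\[
r:=\frac{1-z^\gamma}{1-(1-\e)^\gamma z^\gamma}.
\]
Conditionally on the past at the start of the game, round $i$ is played with probability at most $r^i$, and the game is lost with probability at most $r^N+e^{-\sigma^2\bar t/32}$.
\end{lemma}

\begin{proof}
Round $0$ costs $\alpha d$. Round $i\ge1$ costs
\begin{equation}\label{e:cost}
c_2\big(a_i-(1-\e)a_{i-1}\big)=(1+\alpha)(d_i-d_{i-1}).
\end{equation}
A win in round $i$ brings in $c_1b_i=(1+\alpha)d_i$. This proves the first assertion.

Consider now the game without its time limit. We have $\LL x^\gamma=\frac12\sigma^2\gamma(\gamma-\Gamma(x))x^\gamma\ge0$ on the relevant interval. Hence $X^\gamma$ is a bounded submartingale during each round. By optional stopping, each round ends at its lower level with conditional probability at most $r$.

During a round $g(X)\le0$, so $\d\log X\le\sigma\d W-\frac12\sigma^2\d t$. Suppose the game is still in progress after time $\bar t$, and let $\hat W$ be the increment of $W$ over that time. Summing over the rounds gives
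\[
\sigma\hat W-\tfrac12\sigma^2\bar t\ge N\log(1-\e)\ge-2N\e\ge-\tfrac14\sigma^2\bar t .
\]
This event has probability at most $e^{-\sigma^2\bar t/32}$.
\end{proof}

The next result is stated so that it also covers $g\equiv0$.

\begin{prop}\label{prop-upper}
Suppose that $g$ is locally Lipschitz, $h$ is continuous and nonnegative, and $1\le\Gamma(x)\le\gamma$ for all large $x$. Let $z\in(0,\rho)$ and $\kappa_z=\Theta_\gamma(z)/(1-\Theta_\gamma(z))$. Let $1\le\beta<n$ and $\ell,K>0$. Then $\Pi(T)=O(T^{-(n-\beta)\kappa_z})$. Moreover, some $\varphi\in\A^n$ satisfies
\begin{equation}\label{e:anytime}
\P\{J(T)\le\ell T^\beta\}=O\big(T^{-(n-\beta)\kappa_z}+T^{-1}\log^2T\big).
\end{equation}
\end{prop}

\begin{proof}
In this proof $\theta$ denotes $\Theta_\gamma(z)\in(0,1)$. Put $\alpha=z/(\rho-z)$, so that $a_i/b_i=z$.

\emph{Step 1: the control.} Let $\Lambda=4^{1/\theta}(1+\alpha)$, and let $\iota>0$ be a constant to be chosen. Define times $T_k$, goals $G_k$ and caps $Q_k$ by
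\[
T_k=\Lambda^k,\qquad G_k=\ell T_{k+2}^\beta,\qquad G_k^\theta Q_k^{1-\theta}=\iota T_k^n .
\]
Then $Q_k/Q_{k-1}\ge G_k/G_{k-1}\ge\Lambda$, and
\[
p_k:=(G_k/Q_k)^\theta=\big(G_k/(\iota T_k^n)\big)^{\kappa_z}=C\,T_k^{-(n-\beta)\kappa_z}.
\]
Let $U$ be a $[0,1]$-valued function of $W(1)$, and let $k_0$ be large. For $k\ge k_0$, game $k$ starts at $t_k=(1+U)T_k$. With $D_k=I(t_k-)^-$ denoting the outstanding debt, its parameters are
\[
d=G_k+D_k,\qquad \e=k^{-2},\qquad N=\min\{i:d_i\ge Q_k\},\qquad \bar t=k^2 .
\]
The game ends by time $3T_k<T_{k+1}$.

We have $D_{k_0}=0$. Suppose $D_k\le(1+\alpha)Q_{k-1}$. Then $D_k\le Q_k/4$, so $d<Q_k$ and $N\ge1$. By Lemma \ref{lem-game}, a win leaves $I\ge G_k$, and a loss leaves $I\ge-D_k-(1+\alpha)Q_k+d\ge-(1+\alpha)Q_k$. By induction, all games are well defined and
\begin{equation}\label{e:debt}
D_{k+1}\le(1+\alpha)Q_k\1_{\{\text{game $k$ is lost}\}} .
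\end{equation}

\emph{Step 2: the probability of a loss.} As $\e\to0$,
\[
\log r=-\frac{\gamma z^\gamma}{1-z^\gamma}\e+O(\e^2)=-\theta\log(1+\alpha\e)+O(\e^2).
\]
Since $d\ge G_k$, we have $N\e=O(k)$ and $N\e^2=O(1/k)$, with deterministic bounds. For $k_0$ large, Lemma \ref{lem-game} therefore applies to each game, $e^{-\sigma^2k^2/32}\le p_k$, and
\begin{equation}\label{e:ri}
r^i\le2(d/d_i)^\theta,\qquad 0\le i\le N .
\end{equation}
Let $f_k$ be the probability of losing game $k$, with $f_{k_0-1}=0$. We claim that $f_k\le6p_k$. If this holds for $k-1$, then by \eqref{e:debt} the prize of game $k$ satisfies
\begin{equation}\label{e:moment}
\E[d^\theta]\le G_k^\theta+6p_{k-1}\big((1+\alpha)Q_{k-1}\big)^\theta
=G_k^\theta+6\big((1+\alpha)G_{k-1}\big)^\theta\le\tfrac52G_k^\theta .
\end{equation}
Hence $f_k\le2Q_k^{-\theta}\E[d^\theta]+p_k\le6p_k$, which proves the claim.

\emph{Step 3: the budget.} By \eqref{e:cost} and \eqref{e:ri}, the conditional expected spending in game $k$ is at most
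\[
\alpha d+2(1+\alpha)d^\theta\sum_{i=1}^{N-1}d_i^{-\theta}(d_i-d_{i-1})
\le\Big(\alpha+\frac{2(1+\alpha)}{1-\theta}\Big)d^\theta Q_k^{1-\theta}.
\]
Use \eqref{e:moment} and sum over the $k$ with $T_k\le T$. This gives $\E[\xi(T)]\le C'\iota T^n$, where $C'$ does not depend on $\iota$ or $k_0$. Choose $\iota=K/C'$, and then choose $k_0$.

\emph{Step 4: the shortfall.} Let $T_k\le T<T_{k+1}$ with $k>k_0$. If games $k-1$ and $k$ are won and $T\notin[t_k,t_k+k^2]$, then $J(T)\ge G_{k-1}>\ell T^\beta$. Thus
\[
\P\{J(T)\le\ell T^\beta\}\le CT^{-(n-\beta)\kappa_z}+\P\{t_k\le T\le t_k+k^2\}.
\]
For each $T$, the last term vanishes for at least one of the choices $U\equiv0$ and $U\equiv1$. This proves the bound on $\Pi(T)$. If instead $U$ is uniformly distributed, the last term is at most $k^2/T_k$, and \eqref{e:anytime} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
Apply Proposition \ref{prop-upper} with $\gamma=\Gamma(\infty)$ and $z=z_*$, so that $\kappa_z=\kappa$. This gives the upper bounds in (i). It also gives a control for which the lower limit in (ii) is at least $\min\{1,(n-\beta)\kappa\}$.

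Next, $\gamma_{\sqrt T}\to\Gamma(\infty)$, and under \eqref{e:reg} the difference is $O(1/\log T)$. Since $\kappa(\cdot)$ is locally Lipschitz, \eqref{e:lower} gives both lower bounds in (i). These hold for every $K$, so the lower limit in (ii) is at most $(n-\beta)\kappa$ for every $\varphi\in\A^n$. It is also at most $1$. Otherwise $\P\{J(T)\le\ell T\}$ would be integrable in $T$, contradicting Proposition \ref{prop-time}.
\end{proof}

\section{Geometric Brownian Motion Models}\label{sect-gbm}

Let $g\equiv\mu<0$ be constant and let $h(x)=x^p$ with $0<p<1$. By Theorem 6.4 of \citet{KXYZ}, a reflection policy is optimal in expectation. Condition \eqref{e:reg} holds, so Theorem \ref{thm-rate} gives the exact order of $\Pi(T)$, with $\kappa=\kappa(1-2\mu/\sigma^2)$. The exponent depends on neither $p$ nor $\ell$.

\begin{example}
Let $\mu=-\sigma^2/2$, so that $\Gamma\equiv2$. At the maximum, the equation $2z(\rho-z)=\theta(1-z^2)$ has a double root. This gives
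\[
\theta=1-\sqrt{1-\rho^2},\qquad \kappa=\frac{c_2}{\sqrt{c_2^2-c_1^2}}-1 .
\]
Take $c_1=4$, $c_2=5$ and $\beta=1$, so that $\kappa=2/3$. With a quadratic budget, the least shortfall probability has order $T^{-2/3}$, and by \eqref{e:anytime} one control achieves this order at all horizons. With a cubic budget the order is $T^{-4/3}$, but the best exponent for a single control is~$1$.
\end{example}

\subsection{Case Study: Zero Drift}

Now let $g\equiv0$, so that Assumption \ref{ass} fails. Proposition 6.6 of \citet{KXYZ} states that $\lambda_0=\infty$ when $h(x)=x^p$. Its proof concludes that the expected local time at a reflecting barrier $a$ is $o(t)$. However, that local time equals $a\sup_{v\le t}(\sigma^2v/2-\sigma W(v))$, whose mean is at least $a\sigma^2t/2$. The value is in fact finite, although unbounded average rewards are available in probability.

\begin{prop}
Let $g\equiv0$ and $h(x)=x^p$ with $0<p<1$. Then
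\[
\lambda_0=\Big(\frac{2p}{\sigma^2(1-p)(c_2-c_1)}\Big)^{p/(1-p)} .
\]
For $1<\beta<n$ and $\ell,K>0$, we have $\Pi(T)=T^{-(n-\beta)c_1/(c_2-c_1)+o(1)}$. For each $n>1$, some $\varphi\in\A^n$ has $J(T)/T\to\infty$ in probability.
\end{prop}

\begin{proof}
For $a>0$, define $v_a\in C^2([0,\infty))$ by $v_a(0)=0$ and
\[
v_a'(x)=\frac2{\sigma^2}\int_x^\infty(t^p-a^p)^+t^{-2}\d t .
\]
Then $\LL v_a=-(h-a^p)^+$ and $0\le v_a'\le e_a:=2pa^{p-1}/(\sigma^2(1-p))$. Let $a_*$ solve $e_{a_*}=c_2-c_1$. The function $u(x)=c_1x+v_{a_*}(x)$ satisfies $c_1\le u'\le c_2$ and $\LL u+h\le a_*^p$. The last paragraph of the proof of Lemma \ref{lem-u} gives $\lambda_0\le a_*^p$. Conversely, by \eqref{e:lab},
\[
\lambda_0\ge\lim_{b\to\infty}\lambda(a_*,b)=\frac{a_*^p}{1-p}-\frac{\sigma^2(c_2-c_1)a_*}2=a_*^p .
\]

The upper bound on $\Pi(T)$ follows from Proposition \ref{prop-upper} with $\gamma=1$, since $\Theta_1(z)\to\rho$ as $z\downarrow0$. The last assertion follows from \eqref{e:anytime} with any $\beta\in(1,n)$.

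For the lower bound, fix $a>a_*$ and put $\theta=(c_1+e_a)/c_2<1$. Given a control with $\E[\xi(T)]\le KT^n$, define
\[
V=c_1X+v_a(X),\qquad Y(t)=\ell T^\beta-a^p(T-t)-J(t),\qquad F(v,y)=y^{\theta-1}(y-v).
\]
On the convex set $\{0\le v\le y-1\}$ we have $F_v=-y^{\theta-1}$, $F_{vv}=0$ and $\theta y^{\theta-1}\le F_y\le y^{\theta-1}$. The process $Y$ has finite variation. The increments of $(V,Y)$ due to purchases, to sales and to the drift each satisfy $\d V\le\min\{\theta\,\d Y,\d Y\}$. Hence none of them decreases $F$ or $Y-V$.

Let $\tau=\inf\{t:Y(t)-V(t)\le1\}$, with $T$ large. Then $F(V,Y)$, stopped at $\tau$, is a local submartingale, and its value at $\tau$ is at most $1$. Since $\beta>1$, its initial value is $(1+o(1))(\ell T^\beta)^\theta$. Also $Y\le\ell T^\beta+c_2\xi(T)$ on $[0,T]$. As in Step 4 of Proposition \ref{prop-key},
\[
(1+o(1))(\ell T^\beta)^\theta\le1+(\ell T^\beta+c_2KT^n)^\theta\,\P\{\tau>T\}^{1-\theta}.
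\]
On $\{\tau>T\}$ we have $J(T)<\ell T^\beta$. Thus $\Pi(T)\ge cT^{-(n-\beta)\theta/(1-\theta)}$. Letting $a\to\infty$ makes $\theta\to\rho$ and completes the proof.
\end{proof}

\section{Pathwise Optimality}\label{sect-path}

\begin{proof}[Proof of Theorem \ref{thm-path}]
\emph{Step 1: bounds for every control.} Let $\varphi\in\A^n$ and $\lambda_0<\lambda<\ell$. Apply Proposition \ref{prop-key} with horizon $T^2$, $L=\sqrt T$ and $G=(\ell-\lambda)T/3$. By \eqref{e:kappa} and $\gamma_L=\Gamma(L)-o(1)$, we have $\kappa(\gamma_L)\le C\psi(L)$. Hence, for large $T$,
\begin{equation}\label{e:block}
\P\{J(t)\le\ell t\text{ for all }t\in[T,T^2]\}\ge\exp\{-C\psi(\sqrt T)\log T\}-e^{-c\sqrt T}.
\end{equation}
This proves sufficiency in (ii) and the second sentence of (iii). If the integral in (i) converges, then $\sum_k2^k\psi(\exp(2^{k-1}))<\infty$, because $\psi$ is nonincreasing. Sufficiency in (i) follows from \eqref{e:block} with $T=\exp(2^k)$, the Borel--Cantelli lemma, and letting $\ell\downarrow\lambda_0$.

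\emph{Step 2: one control for the remaining assertions.} Let $\omega=n^{1/3}$ and $T_k=\exp(\omega^k)$, so that $T_{k+3}=T_k^n$. Let $U$ be a function of $W(1)$ that is uniformly distributed on $[0,1]$. Put $\bar\gamma_k=\Gamma(T_{k+3})\vee2$. For $k\ge k_0$, skip game $k$ if $\bar\gamma_k>\log T_k$. Otherwise start it at $t_k=(1+U)T_k$ with
\[
d=2T_{k+2},\quad \alpha=\bar\gamma_k,\quad \e=\frac1{\bar\gamma_k},\quad
N=\Big\lfloor\frac12\log_2\frac{T_{k+3}}{T_{k+2}}\Big\rfloor,\quad \bar t=\log^2T_k .
\]
Here $d_i=2^id$, and $N$ is of exact order $\log T_k$. Both $c_1b_{N-1}$ and the spending in game $k$ are at most
\[
(1+\log T_k)\sqrt{T_{k+2}T_{k+3}}=o(T_{k+3}).
\]
Take $k_0$ large. Then game $k$ ends by time $3T_k<T_{k+1}$, we have $b_{N-1}\le T_{k+3}$, and games $k_0,\dots,k$ together cost at most $T_{k+3}$. Hence $c_2\xi(T)\le T^n$ for all $T$, and the control belongs to $\A^n$. A win in game $k$ leaves $I\ge2T_{k+2}-T_{k+2}$. Consequently,
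\begin{equation}\label{e:win}
\frac{J(t)}t\ge\frac{T_{k+2}}{2T_{k+1}}\quad\text{for }t_k+\log^2T_k\le t<t_{k+1},\ \text{ if game $k$ is won.}
\end{equation}
The right side tends to infinity with $k$.

Lemma \ref{lem-game} applies with $\gamma=\bar\gamma_k$ and $z=\rho\gamma/(1+\gamma)$. We have
\[
1-r\ge z^\gamma\big(1-(1-1/\gamma)^\gamma\big)\ge e^{-1}(1-e^{-1})\rho^\gamma\ge c\,\psi(T_{k+3}).
\]
Put $w_k=\psi(T_{k+3})\log T_{k+3}$. Given the past at time $t_k$, game $k$ is therefore won with probability at least
\begin{equation}\label{e:winprob}
1-e^{-cw_k}-\delta_k,
\end{equation}
where $(\delta_k)$ is deterministic and summable. This remains true for skipped games, since for them $w_k\le n\rho^{\log T_k}\log T_k$, which is summable.

\emph{Step 3: conclusion.} By monotonicity, $\psi(x)\log x\le\omega w_k$ on $[T_{k+3},T_{k+4}]$, and the integral of $\psi(x)/x$ over this interval is at most $(\omega-1)w_k$.

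If the integral in (i) diverges, then $\sum_kw_k=\infty$. By \eqref{e:winprob} and the conditional Borel--Cantelli lemma, infinitely many games are won a.s. Then \eqref{e:win} gives $\limsup_{T\to\infty}J(T)/T=\infty$ a.s.

If $\psi(x)\log x\not\to0$, then $\limsup_kw_k>0$. So $\limsup_k\P\{J(3T_k)>3\ell T_k\}>0$ for every $\ell$, which proves necessity in (ii).

Finally, if $\psi(x)\log x\to\infty$, then $w_k\to\infty$. For $T\in[T_k,T_{k+1})$, consider the event that games $k-1$ and $k$ are won and $T\notin[t_k,t_k+\log^2T_k]$. Its probability tends to $1$, uniformly in such $T$. By \eqref{e:win}, $J(T)/T\to\infty$ in probability.
\end{proof}

\begin{example}
For the Verhulst--Pearl diffusion, $g(x)=g_0-g_1x$ with $g_0,g_1>0$, and $\psi$ decays exponentially. By Theorem \ref{thm-path}(i), the optimal reflection policy of \citet[Example 7.7]{KXYZ} is also optimal almost surely against every control in $\A$.

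Much weaker crowding is enough. Let $h$ satisfy Assumption \ref{ass}(ii), and for $\zeta>0$ let
\[
g(x)=g_0-\zeta\log\log(e+x),\qquad \zeta_*:=\frac{\sigma^2}{2\log(c_2/c_1)} .
\]
Then $\psi(x)$ is a constant multiple of $(\log(e+x))^{-\zeta/\zeta_*}$. If $\zeta>\zeta_*$, every control in $\A$ has $\limsup_{T\to\infty}J(T)/T\le\lambda_0$ a.s. If $\zeta<\zeta_*$, some control in $\A$ has $J(T)/T\to\infty$ in probability. If $\zeta=\zeta_*$, some control in $\A$ exceeds every level $\ell>\lambda_0$ with a probability that does not tend to $0$, but none exceeds such a level with probability tending to $1$.
\end{example}

\end{document}
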